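# A SHORT PROOF OF THE COTTLE–FERLAND THEOREM ON PSEUDO-CONVEX QUADRATIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This note gives a direct proof of the following theorem, which was conjectured by Martos and established by Cottle and Ferland [4, Theorem 1]:

> A quadratic function $\phi(x)=\frac12x^{\mathrm T}Dx+c^{\mathrm T}x$ with $c\neq0$ that is quasi-convex on the nonnegative orthant is pseudo-convex on the whole of that orthant, boundary included.

The statement in [4] also assumes that $\phi$ is not convex. That assumption will not be needed.

Both proofs in [4] depend on earlier theorems about the structure of $D$ and $c$. The proof below uses only the definitions, continuity and the intermediate value theorem. Its main step is to add two inequalities, one for a direction $v$ and one for the nearby direction $v+\varepsilon c$.

Section 2 fixes the notation. Section 3 describes the earlier proofs and says which ideas are taken from them. The proof occupies section 4, and section 5 carries it over to other convex sets with nonempty interior.

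## 2. Definitions and notation

Let $E^n_+$ be the nonnegative orthant of the Euclidean space $E^n$. Throughout,

$$\phi(x)=\tfrac12x^{\mathrm T}Dx+c^{\mathrm T}x,\qquad \nabla\phi(x)=x^{\mathrm T}D+c^{\mathrm T},$$

where $D$ is a real symmetric matrix and the gradient is a row vector. As in [4], $\phi$ is called *proper* when $c\ne0$.

Let $S\subseteq E^n$ be convex. The function $\phi$ is *quasi-convex* on $S$ when its lower level sets in $S$ are convex. Equivalently,

$$\phi(z)\le\max\{\phi(x),\phi(y)\}\quad\text{for all } x,y\in S \text{ and all } z \text{ in the segment } [x,y]. \tag{1}$$

It is *pseudo-convex at* $x\in S$ when, for every $y\in S$,

$$\phi(y)<\phi(x)\quad\text{implies}\quad\nabla\phi(x)(y-x)<0, \tag{2}$$

and *pseudo-convex on* $S$ when this holds at every $x\in S$. This is Mangasarian's definition [9] in contrapositive form.

## 3. Earlier proofs

The results in this section are recalled for comparison and credit. None of them is assumed later.

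The first proof in [4] starts from a theorem of Martos [10, Theorem 1]: if $\phi$ is quasi-convex on $E^n_+$, then

$$v^{\mathrm T}Dv<0\quad\text{implies}\quad \begin{bmatrix}Dv\\ c^{\mathrm T}v\end{bmatrix}\ge0\ \text{ or }\ \begin{bmatrix}Dv\\ c^{\mathrm T}v\end{bmatrix}\le0, \tag{3}$$

where the inequalities are weak and componentwise. The difficulty is to show that the last component, $c^{\mathrm T}v$, cannot vanish when $c\neq0$. For this, Cottle and Ferland draw on four facts from the theory of positive subdefinite matrices (see [5]):

- the matrix obtained by bordering $D$ with $c$ is positive subdefinite;
- a zero row of $D$ forces a zero entry of $c$;
- principal submatrices inherit positive subdefiniteness;
- a merely positive subdefinite matrix without zero rows is strictly positive subdefinite.

The second proof in [4] uses the theorem that $D$ and $c$ have no positive entries when $\phi$ is nonconvex and quasi-convex on $E^n_+$ [10, Theorem 2]. For $c\neq 0$, this shows that the gradient has no zero in the orthant. The sufficiency theorem of Arrow and Enthoven [1, Theorem 1] is then applied to an auxiliary program.

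Later work treats general convex domains. Ferland [7] and Schaible [11] show that $D$ has exactly one negative eigenvalue in the nonconvex case, and describe the maximal domains of quasi-convexity and pseudo-convexity. See also Tammer [12] and the books [2, 3]. There is in addition a well-known short argument that a differentiable quasi-convex function without critical points is pseudo-convex on an *open* convex set (see [3, 6]). It replaces $y$ in (2) by $y+\varepsilon\nabla\phi(x)^{\mathrm T}$. That argument does not give the present theorem, because the displaced point can leave the orthant.

Several ingredients of section 4 come from this literature. The Lemma is a restatement of Martos' implication (3). We prove it by the argument behind the classical second-order necessary condition for quasi-convexity (see [3, Theorem 3.4.2]). The midpoint identity (4) and the division into cases by the sign of $v^{\mathrm T}Dv$ occur in [4], which follows Martos. Perturbation along a gradient is the device just mentioned.

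The contribution here is to perturb the *direction* $v$, which is subject to no constraint, by a small multiple of $c=\nabla\phi(0)^{\mathrm T}$. The weak inequalities (3), used for both $v$ and $v+\varepsilon c$, then yield the required strict inequality by themselves. Thus only the starting point of the first proof is retained, and the four matrix facts are dropped. Nor is any use made of the signs of the entries of $D$ and $c$, of eigenvalues, or of Kuhn–Tucker theory. We know of no earlier proof along these lines. Our account of [1], [5] and [10] relies on [4], however, and we have not compared the later treatments line by line.

## 4. A direct proof of the theorem

**Lemma.** *Let $\phi$ be quasi-convex on $E^n_+$, and let $w\in E^n$ satisfy $w^{\mathrm T}Dw<0$. Then the function $z\mapsto\nabla\phi(z)w$ does not take both positive and negative values on $E^n_+$.*

*Proof.* If it did, then by continuity it would take both signs in the interior of $E^n_+$. The interior is convex, so $\nabla\phi(z)w=0$ at some interior point $z$. For small $t>0$, both points $z\pm tw$ lie in $E^n_+$, and

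$$\phi(z\pm tw)=\phi(z)+\tfrac12t^2\,w^{\mathrm T}Dw<\phi(z).$$

This contradicts (1). ∎

**Theorem 1** (Cottle and Ferland). *If $\phi$ is quasi-convex on $E^n_+$ and $c\neq0$, then $\phi$ is pseudo-convex on $E^n_+$.*

*Proof.* Let $x,y\in E^n_+$ with $\phi(y)<\phi(x)$, and put $v=y-x$ and $m=\frac12(x+y)$. We have to show that $\nabla\phi(x)v<0$. Since $\phi$ is quadratic,

$$\nabla\phi(m)v=\nabla\phi(x)v+\tfrac12v^{\mathrm T}Dv=\phi(y)-\phi(x)<0. \tag{4}$$

This settles the case $v^{\mathrm T}Dv\ge0$.

In the remaining case, the strict inequalities $w^{\mathrm T}Dw<0$ and $\nabla\phi(m)w<0$ hold for $w=v$, and hence also for $w=v+\varepsilon c$ with some small $\varepsilon>0$. By the Lemma, both of these directions satisfy $\nabla\phi(z)w\le0$ at every $z\in E^n_+$. Take $z=2x$ for the first and $z=0$ for the second, and add:

$$0\ \ge\ (2x^{\mathrm T}D+c^{\mathrm T})v+c^{\mathrm T}(v+\varepsilon c)\ =\ 2\nabla\phi(x)v+\varepsilon\,c^{\mathrm T}c .$$

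Since $c\ne0$, it follows that $\nabla\phi(x)v<0$. ∎

The equivalence recorded in [4] follows. Its other half is a general fact due to Mangasarian [9], and we include the short verification.

**Corollary.** *For proper quadratic functions, quasi-convexity on $E^n_+$ and pseudo-convexity on $E^n_+$ are equivalent.*

*Proof.* One implication is Theorem 1. Conversely, suppose that $\phi$ is pseudo-convex and that (1) fails at some $z\in[x,y]$. Then (2) gives $\nabla\phi(z)(x-z)<0$ and $\nabla\phi(z)(y-z)<0$. This is impossible, because $x-z$ and $y-z$ point in opposite directions. ∎

The hypothesis $c\neq0$ cannot be omitted. The function $\phi(x)=-x^2$ is quasi-convex on $E^1_+$, but (2) fails for $x=0$, $y=1$.

## 5. Other convex sets

The proof of the Lemma uses only that the interior of $E^n_+$ is convex and dense in $E^n_+$. It is therefore valid for every convex set with nonempty interior. The points $0$ and $2x$ were chosen because $x$ is their midpoint and the gradient at $0$ is nonzero. These two observations give the general form of the argument.

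**Theorem 2.** *Let the quadratic function $\phi$ be quasi-convex on a convex set $S\subseteq E^n$ with nonempty interior. If $p,q\in S$ and $\nabla\phi(p)\ne0$, then $\phi$ is pseudo-convex at $x=\frac12(p+q)$.*

*Proof.* Let $y\in S$ with $\phi(y)<\phi(x)$. Define $v$ and $m$ as before, and put $g=\nabla\phi(p)^{\mathrm T}$. By (4), we have $\nabla\phi(m)v<0$ and may suppose that $v^{\mathrm T}Dv<0$. For small $\varepsilon>0$, the Lemma on $S$ then gives $\nabla\phi(z)w\le 0$ for all $z\in S$, both for $w=v$ and for $w=v+\varepsilon g$. As the gradient is affine,

$$0\ \ge\ \nabla\phi(q)v+\nabla\phi(p)(v+\varepsilon g)\ =\ 2\nabla\phi(x)v+\varepsilon\,g^{\mathrm T}g .$$

Hence $\nabla\phi(x)v<0$. ∎

*Remark.* The choice $p=0$, $q=2x$ shows that Theorem 1 holds on every convex cone that contains the origin and has nonempty interior. The choice $p=q=x$ shows that $\phi$ is pseudo-convex at every point of $S$ where its gradient is nonzero. For the orthant, this is the quadratic case of the Arrow–Enthoven criterion used in the second proof of Cottle and Ferland [4, Theorem 2]. For extensions of the Arrow–Enthoven results, see Ferland [8]. We claim no novelty for these two conclusions, and record them because one computation gives both.
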